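\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the low-degree lower bound\\ for clustering in small dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Carpentier and Verzelen for clustering $n$ binary vectors of dimension $d$ into many more than $d$ groups. Their mixture has $2K$ centers, with $K=(d+1)^m$, which come from a dual BCH code hidden by a random permutation of the coordinates. They show that low-degree polynomials fail when the separation $\Delta$ obeys $\Delta^2\ll (K^2d^{3/2}/n)^{1/(2m+2)}\wedge\sqrt d$, polylogarithmic factors aside. We give a short, elementary and self-contained proof of this theorem, with a slightly weaker signal condition and a smaller error term. It uses neither almost orthonormal polynomials nor algebraic geometry. We handle the hidden permutation by symmetrizing each connected component of a graph separately, which yields an exact recursion for the cumulants. We bound the moments in this recursion by revealing the parity checks of the code in a random order and in the opposite order. The only fact needed about the code is the BCH bound.
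\end{abstract}

\section{Introduction}

Many clustering problems can be solved by exhaustive search at signal levels where no efficient method is known to work. A recent theorem of Carpentier and Verzelen~\cite{CV26} gives evidence of such a barrier when the groups far outnumber the dimensions. The purpose of this manuscript is to give that theorem a short proof.

\subsection{Clustering mixtures with many groups}

Consider $n$ independent draws from a balanced mixture of isotropic Gaussian distributions on $\mathbb R^d$, or of product distributions on $\{-1,1\}^d$. Suppose that there are of the order of $K\gg d$ groups, whose centers are at distance of order $\Delta$ from each other. Comparing pairwise distances reveals the groups once $\Delta^2$ exceeds $\sqrt d$ by a logarithmic factor. For Gaussian mixtures, the tensor method of Liu and Li~\cite{LL22} only needs a polylogarithmic $\Delta$, provided that $n$ is a large power of $dK$. One would like to know how much of this sample size is unavoidable.

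\subsection{Low-degree lower bounds}

\paragraph{Low-degree polynomials.} A common way to address this question is to restrict attention to the space $\mathbb R_D[Y]$ of polynomials of degree at most $D$ in the data matrix $Y$. The survey~\cite{Wein25} discusses the scope and the limits of this approach. Let $x$ be the indicator that the first two observations carry the same label. As in~\cite{SW22}, the performance of polynomials is measured by
\[
\Corr_{\leq D}:=\sup\big\{\E[xP]:\ P\in\mathbb R_D[Y],\ \E[P^2]\leq 1\big\}\enspace .
\]
The constant polynomial achieves $\E[x]=1/K$, and a lower bound states that $\Corr_{\leq D}$ is barely larger.

\paragraph{Many groups.} At a polylogarithmic separation, and ignoring logarithmic factors, the results of~\cite{EGV25a} show that low-degree polynomials need $dK^2$ observations. Carpentier and Verzelen~\cite{CV26} raised this to $K^2d^{3/2}$ for a Bernoulli mixture whose centers are the words of a dual BCH code, with randomly permuted coordinates. Their later work~\cite{CV26G} treats a different prior, with independent Gaussian centers. As far as we know, the argument of~\cite{CV26} is the only available proof for the BCH mixture.

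\paragraph{The existing proof.} That argument constructs invariant polynomials indexed by bipartite graphs and shows that their Gram matrix is close to the identity. This requires a sum over all the matchings between two graphs, and two further difficulties arise. First, the hidden permutation makes disjoint components of a graph dependent, which is controlled by an expansion over chains of set partitions. Second, the moments count solutions of polynomial systems over a finite field. They are controlled by a B\'ezout inequality and a bound on the rank of a Jacobian matrix, which rests in turn on several peeling arguments. It is natural to ask:
\begin{itemize}
\item \emph{Can the dependence created by the permutation be removed exactly, instead of being estimated?}
\item \emph{Does the lower bound use more of the code than a bound on its dual distance?}
\end{itemize}

\subsection{Our contribution}

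We answer yes to the first question and no to the second one, and we obtain in this way a short proof of the full theorem of~\cite{CV26}. We start from the cumulant bound of Schramm and Wein~\cite{SW22}, which involves one graph at a time and no Gram matrix. Two arguments then replace the two difficult steps above.

The first one deals with the permutation. We average the monomial of each connected component over its \emph{own} permutation of the coordinates, and we allow the components to overlap. The conditional mean of such an average, given the centers, is a constant. Centering the components therefore produces exact cancellations (Lemma~\ref{lem:identity}), and the overlaps only cost a birthday bound.

The second one deals with the moments, which are probabilities that a family of parity checks is satisfied. If the checks are revealed one at a time, a check with $f$ new coordinates holds with probability at most $(2m/d)^{f\wedge m}$. We multiply the bounds given by a random order and by its reverse. This gives the right exponent unless two checks share many coordinates, in which case we add up these two checks and use induction (Proposition~\ref{prop:checks}).

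\subsection{Other related works}

\paragraph{Proof techniques for low-degree lower bounds.} The cumulant recursion~\eqref{eq:kappa}, and the idea of bounding its solution by induction, are due to~\cite{SW22}. Lemma~\ref{lem:dual} is their bound adapted to our model, and we prove it in the dual form of Sohn and Wein~\cite[Proposition~1.3]{SW25}; see also~\cite[Appendix~B]{Li26}. Cumulants in models with a hidden permutation were bounded by Even, Giraud and Verzelen~\cite{EGV25b}, who made F\'eray's weighted dependency graphs~\cite{Fer18} quantitative. Lemma~\ref{lem:identity} lets us avoid that theory. Centering a polynomial component by component is an idea of~\cite{MW25,CGGV25}, also used in~\cite{CV26}. The difference with~\cite{CV26} is that we do not force distinct components onto distinct coordinates.

\paragraph{What is taken from the original proof.} The moment formulas~\eqref{eq:moment} and~\eqref{eq:xmoment} and the exponent~\eqref{eq:beta} come from~\cite{CV26}. Proposition~\ref{prop:checks} is a version of their Lemma~11, and Lemma~\ref{lem:merge} extends to any two rows a count made in their Appendix~D for the first two. Their rank bound also relies on an ordering of the rows, which they build by hand. Averaging over a random ordering is a classical device of the probabilistic method~\cite{AS16}. All the statements that we use are proved below.

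\subsection{Organization of the manuscript}

Section~\ref{sec:model} contains the model and the theorems, Section~\ref{sec:code} the code, and Section~\ref{sec:discussion} a short discussion. Section~\ref{sec:organization} deduces the theorems from a bound on the cumulants, and Section~\ref{sec:moments} deals with the moments. The two arguments described above are given in Appendix~\ref{sec:proof:checks} (parity checks) and Appendix~\ref{sec:proof:cumulants} (permutation).

\subsection{Notation}

We let $[b]=\{1,\ldots,b\}$. The symbols $\wedge$, $\vee$ and $\oplus$ denote the minimum, the maximum and the symmetric difference of sets. Given an $n\times d$ matrix $B$ and a set $G\subset[n]\times[d]$, we put $B^G:=\prod_{(i,j)\in G}B_{ij}$, with $B^\emptyset=1$.

\section{Model and main results}\label{sec:model}

Fix positive integers $u$ and $m$, and set $d=2^u-1$ and $K=(d+1)^m$. The model of~\cite{CV26} involves vectors $\mu_1,\ldots,\mu_K\in\{-1,1\}^d$, which are defined in Section~\ref{sec:code}, and a parameter $0<\Delta\leq\sqrt d$. The latent variables are a uniform permutation $\sigma$ of $[d]$, uniform signs $a=(a_j)_{j\leq d}$ and $(z_i)_{i\leq n}$, and uniform labels $k^*(1),\ldots,k^*(n)\in[K]$. All of them are independent. They determine the matrix
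\[
\Theta_{ij}:=\eta\, z_i\,a_j\,\mu_{k^*(i),\sigma(j)}\enspace ,\qquad\text{where }\eta:=\Delta/\sqrt d\enspace .
\]
Given the latent variables, the observed matrix $Y\in\{-1,1\}^{n\times d}$ has independent entries with means $\Theta_{ij}$. Thus, given $(\sigma,a)$, its rows are a sample from a mixture with $2K$ centers of norm $\Delta$. The target is
\[
x:=\one\{k^*(1)=k^*(2)\}\enspace .
\]

\begin{theorem}[{\cite[Theorem~1]{CV26}}]\label{thm:CV}
Let $D\geq1$ be an integer with $n\geq d\geq 2^8D^4$. Suppose that, for some $c_{\mathrm s}\geq10$,
\[
\rho:=\Big[(32D^3d^{1/4}n^{1/2})^{1/(2m+2)}\,\frac{4m\Delta}{\sqrt d}\Big]\vee\Big[32D^3\,\frac{4m\Delta}{d^{1/4}}\Big]\leq D^{-16c_{\mathrm s}}\enspace .
\]
Then
\[
\Corr_{\leq D}^2\leq\frac1{K^2}\Big(1+\frac{16}{D^{c_{\mathrm s}/2}}+\frac{16D^2}{d}\Big)\enspace .
\]
\end{theorem}

Our proof gives a somewhat more precise statement, in terms of
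\begin{equation}\label{eq:eps}
\varepsilon:=(2m)^{1/4}\,\eta\,\Big[(n\sqrt d)^{1/(4m+4)}\vee d^{1/4}\Big]\enspace ,\qquad\text{which satisfies }\ \eta<\varepsilon\leq\rho\enspace .
\end{equation}

\begin{theorem}\label{thm:main}
Let $D\geq1$ be an integer with $n\geq d\geq 2^8D^4$. If $8D^2\varepsilon<1$, then
\[
\Corr_{\leq D}^2\leq\frac1{K^2}\cdot\frac{1}{1-64D^4\varepsilon^2}\enspace .
\]
\end{theorem}

For a fixed $m$, the quantity $\varepsilon^2$ is of the order of the ratio between $\Delta^2$ and $(K^2d^{3/2}/n)^{1/(2m+2)}\wedge\sqrt d$. Hence $\Corr_{\leq D}=(1+o(1))/K$ whenever this ratio is $o(D^{-4})$.

\section{Definition and properties of the code}\label{sec:code}

\subsection{Definition}

Identify $[d]$ with the nonzero elements of the field $\F_{2^u}$, and let $\psi:\F_{2^u}\to\F_2^u$ be the coordinate map in a basis over $\F_2$. For $v\in[d]$ and $A\subset[d]$, put
\[
h(v):=\big(\psi(v),\psi(v^3),\ldots,\psi(v^{2m-1})\big)\in\F_2^{mu}\enspace ,\qquad h(A):=\sum_{v\in A}h(v)\enspace .
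\]
Note that $h(A\oplus B)=h(A)+h(B)$. List the elements of $\F_2^{mu}$ as $\vartheta_1,\ldots,\vartheta_K$. The vectors of~\cite{CV26} are $\mu_{k,v}:=(-1)^{\langle\vartheta_k,h(v)\rangle}$. A nontrivial character of $\F_2^{mu}$ has mean zero, so that
\begin{equation}\label{eq:character}
\frac1K\sum_{k\leq K}\prod_{v\in A}\mu_{k,v}=\one\{h(A)=0\}\enspace .
\end{equation}

\subsection{Properties}

The first property is the classical BCH bound, see~\cite{MS77}. The second one is a consequence of it.

\begin{lemma}\label{lem:BCH}
If $1\leq|A|\leq2m$, then $h(A)\neq0$.
\end{lemma}

\begin{proof}
Suppose that $h(A)=0$. The power sums $\pi_t=\sum_{v\in A}v^t$ then vanish for odd $t<2m$. Since $\pi_{2t}=\pi_t^2$ in characteristic $2$, they vanish for all $t\in[2m]$. The all-ones vector thus lies in the kernel of the Vandermonde matrix $(v^t)_{t\in[|A|],\,v\in A}$. But this matrix is invertible, as the elements of $A$ are distinct and nonzero.
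\end{proof}

\begin{lemma}\label{lem:reveal}
Let $q:=1\wedge(2m/d)$. For any $R,S\subset[d]$ with $|R\cup S|\leq d/2$,
\[
\PP\big[h(\sigma(S))=0\ \big|\ (\sigma(j))_{j\in R}\big]\leq q^{|S\setminus R|\wedge m}\enspace .
\]
\end{lemma}

\begin{proof}
Choose $T\subset S\setminus R$ of size $t=|S\setminus R|\wedge m$, and condition on the values of $\sigma$ on $(R\cup S)\setminus T$. The event now prescribes $h(\sigma(T))$. Two distinct sets of size $t$ have distinct images under $h$, by Lemma~\ref{lem:BCH} applied to their symmetric difference. So at most one value of the set $\sigma(T)$ is suitable. This set is uniform among the $t$-subsets of a set of size at least $d/2+t$, and the probability is at most $t!\,(2/d)^t\leq(2m/d)^t$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Other codes.} The field $\F_{2^u}$ plays no role after Lemma~\ref{lem:BCH}. Theorem~\ref{thm:main} therefore holds, with the same proof, for any integers $d$ and $N$, with $K=2^N$, and any map $h:[d]\to\F_2^N$ which satisfies the conclusion of that lemma. In other words, the centers may come from any binary linear code of dual distance larger than $2m$.

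\paragraph{What is not recovered.} We bypass the almost-orthonormality result~\cite[Theorem~2]{CV26} and do not reprove it. That result is two-sided and does not depend on the target $x$, so it carries more information than the lower bound requires. Nor do we reduce the factor $\sqrt d$ between the sample size $K^2d^{3/2}$ and the sample size $K^2d^2$ which is conjectured in~\cite{CV26} to be sufficient.

\section{Proof organization for Theorems~\ref{thm:CV} and~\ref{thm:main}}\label{sec:organization}

\subsection{Bipartite graph formalism}

A \emph{graph} is a set of edges $G\subset[n]\times[d]$ between \emph{rows} $i\in[n]$ and \emph{columns} $j\in[d]$. Its nodes are the rows and the columns that meet an edge, and they form the sets $V(G)$ and $W(G)$. We write $|G|$ for the number of edges, $\cc(G)$ for the number of connected components, and $\cN_G(i)\subset[d]$ for the neighborhood of row $i$. Rows $1$ and $2$ are called the \emph{roots}. A permutation $\tau$ of $[d]$ acts by $\tau G:=\{(i,\tau(j)):(i,j)\in G\}$. We attach to $G$ a moment and a weight,
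\[
M(G):=\E[\Theta^G]\enspace ,\qquad \omega(G):=\Big(n^{|V(G)\setminus\{1,2\}|}\,d^{|W(G)|}\Big)^{1/2}\enspace .
\]
A graph is \emph{even} if all its degrees are even, in which case $|W(G)|\leq|G|/2$. If $G$ is not even, some sign $z_i$ or $a_j$ has an odd exponent in $\Theta^G$, and $M(G)=\E[x\Theta^G]=0$.

\subsection{Reduction to cumulants}

Following~\cite{SW22}, define the cumulants $\kappa_G$ by induction on $|G|$ through
\begin{equation}\label{eq:kappa}
\sum_{H\subset G}\kappa_H\,M(G\setminus H)=\E[x\Theta^G]\enspace .
\end{equation}
In particular, $\kappa_\emptyset=1/K$. Permuting the columns preserves the law of $(x,\Theta)$, so that $\kappa_{\tau G}=\kappa_G$. Besides, $\kappa_G=0$ if $G$ is not even. This follows by induction, because $H$ and $G\setminus H$ cannot then both be even.

When $\eta<1$, we introduce the rescaled noise $\xi_{ij}:=(Y_{ij}-\Theta_{ij})/(1-\eta^2)$. Given the latent variables, the pairs $(\xi_{ij},Y_{ij})$ are independent, and $\xi_{ij}$, $\xi_{ij}Y_{ij}$ and $\xi_{ij}^2$ have means $0$, $1$ and $1/(1-\eta^2)$. Therefore,
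\begin{equation}\label{eq:noise}
\E[\xi^HY^G]=\one\{H\subset G\}\,M(G\setminus H)\enspace ,\qquad\E[\xi^H\xi^G]=\one\{H=G\}\,(1-\eta^2)^{-|G|}\enspace .
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that $\eta<1$, and let $U:=\sum_{|H|\leq D}\kappa_H\xi^H$. Then $\E[UP]=\E[xP]$ for all $P\in\mathbb R_D[Y]$, and
\[
\Corr_{\leq D}^2\leq\sum_{|G|\leq D}\frac{\kappa_G^2}{(1-\eta^2)^{|G|}}\enspace .
\]
\end{lemma}

\begin{proof}
As $Y_{ij}^2=1$, the monomials $Y^G$ with $|G|\leq D$ span $\mathbb R_D[Y]$. For these, \eqref{eq:noise} and~\eqref{eq:kappa} give $\E[UY^G]=\E[x\Theta^G]=\E[xY^G]$. The Cauchy--Schwarz inequality then yields $\Corr_{\leq D}^2\leq\E[U^2]$, and $\E[U^2]$ is the stated sum by~\eqref{eq:noise}.
\end{proof}

\subsection{Control of the cumulants}

The following estimate is proved in Appendix~\ref{sec:proof:cumulants}, using the moment bounds of Section~\ref{sec:moments}.

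\begin{proposition}\label{prop:cumulants}
Suppose that $\eta<1$ and $n\geq d\geq2^8D^4$. Every graph $G$ with $|G|\leq D$ satisfies
\[
\omega(G)\,|\kappa_G|\leq\frac{(4D\varepsilon)^{|G|}}{K}\enspace .
\]
\end{proposition}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $1\leq e\leq D$. Split the graphs with $e$ edges into orbits under the permutations of the non-root rows and of the columns. The weight $\omega$ is constant on each orbit, and the orbit of $G$ has at most $\omega(G)^2$ elements. Each orbit contains a subset of $[e+2]\times[e]$, so there are at most $(3D^2)^e$ orbits. Hence $\sum_{|G|=e}\omega(G)^{-2}\leq(3D^2)^e$. Since $\eta<\varepsilon<1/2$, we have $1/(1-\eta^2)\leq4/3$. Lemma~\ref{lem:dual} and Proposition~\ref{prop:cumulants} now give
\[
K^2\,\Corr_{\leq D}^2\leq\sum_{e=0}^D\Big(\frac43\cdot3D^2\cdot(4D\varepsilon)^2\Big)^e\leq\frac1{1-64D^4\varepsilon^2}\enspace .\qedhere
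\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CV}]
By~\eqref{eq:eps}, $\eta<\varepsilon\leq D^{-16c_{\mathrm s}}\leq1$. If $D=1$, Lemma~\ref{lem:dual} gives $\Corr^2_{\leq 1}\leq1/K^2$, because a graph with one edge is not even. If $D\geq2$, then $64D^4\varepsilon^2\leq D^{10-32c_{\mathrm s}}\leq D^{-c_{\mathrm s}/2}\leq1/2$, and Theorem~\ref{thm:main} gives $K^2\,\Corr_{\leq D}^2\leq1+2D^{-c_{\mathrm s}/2}$.
\end{proof}

\section{Moments of the monomials}\label{sec:moments}

\subsection{Parity checks}

For an even graph $G$, we consider the event that each row is a parity check of the permuted code,
\[
\cA_G:=\big\{h(\sigma(\cN_G(i)))=0\ \text{ for all }i\in V(G)\big\}\enspace ,\qquad p(G):=\PP[\cA_G]\enspace .
\]
As the degrees are even, Lemma~\ref{lem:BCH} shows that
\begin{equation}\label{eq:degree}
p(G)>0\quad\Longrightarrow\quad|\cN_G(i)|\geq2m+2\ \text{ for all }i\in V(G)\enspace .
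\end{equation}
The signs $z_i$ and $a_j$ cancel in $\Theta^G$. Integrating the independent labels with~\eqref{eq:character}, we get
\begin{equation}\label{eq:moment}
\E[Y^G\,|\,\sigma,a]=\E[\Theta^G\,|\,\sigma,a]=\eta^{|G|}\,\one\{\cA_G\}\enspace ,\qquad\text{and so}\qquad M(G)=\eta^{|G|}p(G)\enspace .
\end{equation}

To \emph{merge} two distinct rows $i,i'\in[n]$ of $G$ is to replace their neighborhoods by $\cN_G(i)\oplus\cN_G(i')$ and $\emptyset$ respectively. The resulting graph is still even. On the event $\{x=1\}$, which has probability $1/K$, the two roots share a single uniform label. The same computation thus gives
\begin{equation}\label{eq:xmoment}
\E[x\Theta^G]=\frac{\eta^{|G|}}{K}\,p(\bar G)\enspace ,\qquad\text{where $\bar G$ is obtained from $G$ by merging the roots.}
\end{equation}

We bound these probabilities in terms of the following exponent, which is $2b(G)$ in the notation of~\cite{CV26}:
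\begin{equation}\label{eq:beta}
\beta(G):=\Big(m+\frac12\Big)|V(G)|+|W(G)|-\frac{|G|}2-\cc(G)\enspace .
\end{equation}

\begin{lemma}\label{lem:merge}
Let $\bar G$ be obtained from an even graph $G$ by merging $i$ and $i'$, and let $c$ be the number of components of $G$ that contain neither $i$ nor $i'$. Then
\[
\beta(\bar G)\geq\Big(m+\frac12\Big)\big|V(G)\setminus\{i,i'\}\big|+|W(G)|-\frac{|G|}2-c\enspace .
\]
\end{lemma}

\begin{proof}
Each common neighbor of $i$ and $i'$ loses two edges, and the other columns keep their degree. If $t$ of these common neighbors remain in $W(\bar G)$, then $|W(\bar G)|-|\bar G|/2=|W(G)|-|G|/2+t$. Next, $|V(\bar G)|=|V(G)\setminus\{i,i'\}|+t'$, where $t':=\one\{i\in V(\bar G)\}$. Finally, a component of $\bar G$ that contains neither $i$ nor one of the above $t$ columns avoids $\cN_G(i)\cup\cN_G(i')$, so it is one of the $c$ components in the statement. Hence $\cc(\bar G)\leq c+t+t'$. The result follows since $m+1/2\geq1$.
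\end{proof}

\begin{proposition}\label{prop:checks}
Every even graph $G$ with $|G|\leq d$ satisfies $p(G)^2\leq q^{\beta(G)}$, where $q=1\wedge(2m/d)$.
\end{proposition}

The proof is given in Appendix~\ref{sec:proof:checks}.

\subsection{Weighted moments}

We now translate Proposition~\ref{prop:checks} into the two inequalities needed for the cumulants. Their left-hand sides are nonnegative by~\eqref{eq:moment} and~\eqref{eq:xmoment}.

\begin{lemma}\label{lem:weighted}
Suppose that $n\geq d$, and let $G$ be an even graph with $|G|\leq d$.
\begin{itemize}
\item[(a)] If $H\subset G$ and each component of $G$ contains a root or an edge of $H$, then $\omega(G)M(G\setminus H)\leq\omega(H)\,\varepsilon^{|G\setminus H|}$.
\item[(b)] If each component of $G$ contains a root, then $\omega(G)\,\E[x\Theta^G]\leq\varepsilon^{|G|}/K$.
\end{itemize}
\end{lemma}

\begin{proof}
For any nonnegative integers $e,v,w$ such that $(2m+2)v\leq e$ and $w\leq e/2$, we have
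\begin{equation}\label{eq:numeric}
n^vd^w\,\eta^{2e}\,q^{(m+1/2)v+w-e/2}\leq(2m)^{e/2}\,\eta^{2e}\,(n\sqrt d)^v\,(\sqrt d)^{e-(2m+2)v}\leq\varepsilon^{2e}\enspace .
\end{equation}
The first inequality holds because $1\leq qd\leq2m$ and the exponent of $q$ is at most $e/2$. The second one follows from the definition~\eqref{eq:eps} of $\varepsilon$.

(a) Let $F=G\setminus H$. We may assume that $M(F)\neq0$, so that $F$ is even and $p(F)>0$. Each component of $F$ contains a root or a node of $H$, since it would otherwise be a component of $G$ violating the assumption. Such a node contributes no factor to $\omega(G)/\omega(H)$. As $n\geq d$, it follows that
\[
\omega(G)^2/\omega(H)^2\leq n^{|V(F)|}\,d^{|W(F)|-\cc(F)}\enspace .
\]
Moreover, $M(F)^2\leq\eta^{2|F|}q^{\beta(F)}$ by Proposition~\ref{prop:checks}. We conclude by~\eqref{eq:numeric} with $e=|F|$, $v=|V(F)|$ and $w=|W(F)|-\cc(F)$, the condition on $v$ being granted by~\eqref{eq:degree}.

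(b) Let $e=|G|$, $v=|V(G)\setminus\{1,2\}|$ and $w=|W(G)|$. In~\eqref{eq:xmoment}, we may assume that $p(\bar G)>0$. Merging the roots does not affect the other rows, so that $(2m+2)v\leq e$ by~\eqref{eq:degree}. Proposition~\ref{prop:checks} and Lemma~\ref{lem:merge} with $c=0$ give $p(\bar G)^2\leq q^{(m+1/2)v+w-e/2}$, and we conclude again by~\eqref{eq:numeric}.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:checks}}\label{sec:proof:checks}

We use induction on $|G|$, the empty graph being trivial. Write $V=V(G)$ and $W=W(G)$. Since $|W|\leq d/2$, Lemma~\ref{lem:reveal} applies to all $R,S\subset W$. We may assume that $p(G)>0$, so that every row of $V$ has degree at least $2m+2$ by~\eqref{eq:degree}.

\medskip\noindent
{\bf Case 1: two rows $i\neq i'$ have at least $m$ common neighbors of degree $2$.} Merge them to get a graph $\bar G$ with fewer edges. Then $\cA_G=\cA_{\bar G}\cap\{h(\sigma(\cN_G(i)))=0\}$. The event $\cA_{\bar G}$ is determined by the values of $\sigma$ on $W(\bar G)$, and at least $m$ columns of $\cN_G(i)$ lie outside $W(\bar G)$. Hence $p(G)\leq q^mp(\bar G)$ by Lemma~\ref{lem:reveal}. The rows $i$ and $i'$ lie in the same component of $G$, so Lemma~\ref{lem:merge} applies with $c=\cc(G)-1$ and reads $\beta(\bar G)\geq\beta(G)-2m$. By induction,
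\[
p(G)^2\leq q^{2m+\beta(\bar G)}\leq q^{\beta(G)}\enspace .
\]

\noindent
{\bf Case 2: any two rows have fewer than $m$ common neighbors of degree $2$.} Order the rows of $V$. Each column of $W$ then has a first and a last neighbor, and they are distinct. Among the columns of $\cN_G(i)$, let $f_i$ count those whose first neighbor is $i$, let $l_i$ count those whose last neighbor is $i$, and let $g_i$ count the others. Thus,
\[
f_i+l_i+g_i\geq2m+2\enspace ,\qquad\sum_{i\in V}g_i=|G|-2|W|\enspace .
\]
Reveal $\sigma$ on the neighborhoods of the rows, one row after another. Row $i$ brings $f_i$ new columns, so that $p(G)\leq\prod_iq^{f_i\wedge m}$ by Lemma~\ref{lem:reveal}. The opposite order gives $p(G)\leq\prod_iq^{l_i\wedge m}$. Multiplying these bounds, we get
\[
p(G)^2\leq q^{\sum_{i}T_i+|W|-|G|/2}\enspace ,\qquad\text{where }\ T_i:=(f_i\wedge m)+(l_i\wedge m)+\frac{g_i}2\enspace .
\]
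In view of~\eqref{eq:beta}, it suffices to find an order for which $\sum_iT_i\geq(m+1/2)|V|$. We show that, for a uniformly random order, each $T_i$ has mean at least $m+1/2$. Observe first that
\begin{equation}\label{eq:T}
T_i\geq m+\min\Big\{1,\ (f_i\wedge l_i)+\frac{g_i}2\Big\}\enspace .
\end{equation}
Indeed, if $f_i\vee l_i\leq m$, then $T_i\geq(f_i+l_i+g_i)/2\geq m+1$, and otherwise $T_i=m+(f_i\wedge l_i\wedge m)+g_i/2$. There are now two possibilities.
\begin{itemize}
\item Row $i$ is adjacent to two columns of degree at least $4$. Each of them is counted in $g_i$ with probability at least $1-2/4=1/2$. So $g_i\wedge2$ has mean at least $1$, and $T_i\geq m+(g_i\wedge2)/2$ by~\eqref{eq:T}.
\item Otherwise, row $i$ is adjacent to at least $2m+1$ columns of degree $2$. By the assumption of Case~2, these columns join $i$ to at least three other rows. Fix three of them. With probability $1/2$, row $i$ is neither first nor last among these four rows, and then $f_i\wedge l_i\geq1$. By~\eqref{eq:T}, $T_i\geq m+1$ on this event, and $T_i\geq m$ always.
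\end{itemize}
In both situations the mean of $T_i$ is at least $m+1/2$. \qed

\section{Proof of Proposition~\ref{prop:cumulants}}\label{sec:proof:cumulants}

Lemma~\ref{lem:weighted}(a) does not cover the terms of~\eqref{eq:kappa} in which $H$ misses a component without a root. We first show that these terms disappear once the components are moved independently.

\subsection{An averaged recursion}

Let $G$ be an even graph with $|G|\leq D$. Let $G_0$ be the union, possibly empty, of its components that contain a root, and let $G_1,\ldots,G_c$ be its other components. Draw independent uniform permutations $\tau_1,\ldots,\tau_c$ of $[d]$, write $\E_\tau$ and $\PP_\tau$ for the corresponding expectation and probability, and set
\[
G':=G_0\cup\tau_1G_1\cup\cdots\cup\tau_cG_c\enspace .
\]
These pieces may share columns, but they share no row. Hence $G'$ is even, $|G'|=|G|$ and $V(G')=V(G)$. We say that a graph $H$ is \emph{spread} if $V(H)$ meets $V(G_r)$ for every $r=1,\ldots,c$.

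\begin{lemma}\label{lem:identity}
We have
\[
\E_\tau\Big[\sum_{H\subset G',\ H\text{ spread}}\kappa_H\,M(G'\setminus H)\Big]=\one\{c=0\}\,\E[x\Theta^G]\enspace .
\]
\end{lemma}

\begin{proof}
We apply the identity $\E[UP]=\E[xP]$ of Lemma~\ref{lem:dual} to the polynomial
\[
P:=Y^{G_0}\prod_{r=1}^cQ_r\enspace ,\qquad\text{where }\ Q_r:=\E_\tau\big[Y^{\tau_rG_r}\big]-M(G_r)\enspace .
\]
For every fixed $\sigma$, the permutation $\sigma\circ\tau_r$ is uniform, so that $\E_\tau[\one\{\cA_{\tau_rG_r}\}]=p(G_r)$. By~\eqref{eq:moment}, this means that
\[
\E[Q_r\,|\,\sigma,a]=0\enspace .
\]
Given $(\sigma,a)$, the collections $(k^*(i),(Y_{ij})_j,(\xi_{ij})_j)$ attached to the rows $i\in[n]$ are independent. The factor $Q_r$ only involves the rows of $V(G_r)$, which appear neither in $x$ nor in the other factors of $P$. Consequently, $\E[xP]=\one\{c=0\}\E[x\Theta^G]$, and $\E[\xi^HP]=0$ whenever $H$ is not spread.

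Now let $H$ be spread, and expand the product that defines $P$. A term in which some constant $M(G_r)$ is selected has no variable in the rows of $V(G_r)$, so it is orthogonal to $\xi^H$ by~\eqref{eq:noise}. The only other term is $\E_\tau[Y^{G'}]$. By~\eqref{eq:noise} again, $\E[\xi^HP]=\E_\tau[\one\{H\subset G'\}M(G'\setminus H)]$. It remains to multiply by $\kappa_H$ and to sum over $H$.
\end{proof}

\subsection{Induction on the number of edges}

Let $\gamma_e:=\max_{|G|=e}\omega(G)|\kappa_G|$. We prove by induction that $\gamma_e\leq(4D\varepsilon)^e/K$ for $0\leq e\leq D$, starting from $\gamma_0=1/K$. Let $e\geq1$, and let $G$ achieve the maximum $\gamma_e$. We may assume that $\gamma_e>0$, so that $G$ is even. Define $G'$ as above, and let $s:=|W(G)|-|W(G')|$. Then $\omega(G)=d^{s/2}\omega(G')$.

\medskip\noindent
\emph{Step 1: overlaps are rare.} Reveal the images $\tau_r(j)$, for $r=1,\ldots,c$ and $j\in W(G_r)$, one at a time. Then $s$ counts the steps at which the image falls in $W(G_0)$ or on an earlier image. As $|W(G)|\leq D/2$, there are at most $D/2$ steps, and each one is counted with conditional probability at most $(D/2)/(d-D/2)\leq D/d$. A union bound over the sets of $t$ steps gives $\PP_\tau[s\geq t]\leq(D^2/d)^t$. Since $D^2/\sqrt d\leq1/16$,
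\begin{equation}\label{eq:birthday}
\E_\tau\big[d^{s/2}\,\one\{s\geq1\}\big]\leq\sum_{t\geq1}\Big(\frac{D^2}{\sqrt d}\Big)^t\leq\frac1{15}\enspace .
\end{equation}
In particular, $\PP_\tau[s=0]\geq14/15$ and $\E_\tau[d^{s/2}]\leq16/15$.

\medskip\noindent
\emph{Step 2: the recursive inequality.} Multiply the identity of Lemma~\ref{lem:identity} by $\omega(G)$. By Lemma~\ref{lem:weighted}(b), the right-hand side lies in $[0,\varepsilon^e\gamma_0]$. The graph $G'$ itself is spread, and we split the left-hand side into three parts.
\begin{itemize}
\item \emph{$H=G'$ and $s=0$.} Here $G'$ is the image of $G$ under a permutation of the columns, so that $\kappa_{G'}=\kappa_G$. This part has absolute value $\PP_\tau[s=0]\,\gamma_e\geq\frac{14}{15}\gamma_e$.
\item \emph{$H=G'$ and $s\geq1$.} We have $\omega(G)|\kappa_{G'}|\leq d^{s/2}\gamma_e$. By~\eqref{eq:birthday}, this part has absolute value at most $\frac1{15}\gamma_e$.
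\item \emph{$H\neq G'$.} Let $t=|G'\setminus H|\geq1$. Each component of $G'$ contains a root or a whole piece $\tau_rG_r$. In the latter case it contains an edge of $H$, because $H$ is spread. Lemma~\ref{lem:weighted}(a) thus applies to $H\subset G'$ and gives
\[
\omega(G)\,|\kappa_H|\,M(G'\setminus H)\leq d^{s/2}\,\varepsilon^t\,\omega(H)|\kappa_H|\leq d^{s/2}\,\varepsilon^t\,\gamma_{e-t}\enspace .
\]
There are at most $D^t$ such graphs $H$, so this part has absolute value at most $\frac{16}{15}\sum_{t=1}^e(D\varepsilon)^t\gamma_{e-t}$.
\end{itemize}
Altogether,
\[
\frac{13}{15}\,\gamma_e\leq\varepsilon^e\gamma_0+\frac{16}{15}\sum_{t=1}^e(D\varepsilon)^t\gamma_{e-t}\leq\frac{31}{15}\sum_{t=1}^e(D\varepsilon)^t\gamma_{e-t}\enspace .
\]
As $31/13\leq3$, the induction hypothesis yields
\[
\gamma_e\leq\frac{(4D\varepsilon)^e}{K}\cdot3\sum_{t\geq1}4^{-t}=\frac{(4D\varepsilon)^e}{K}\enspace ,
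\]
which completes the induction. \qed

\end{document}
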